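# Bias correction of quadratic spectral estimators at the oracle variance for short-memory Gaussian series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of a quadratic spectral estimator is determined by its window, but the window that best balances bias against variance depends on the unknown spectrum. This article bounds the cost of not knowing it. Consider $n$ observations of a Gaussian moving average of order below $L$, any class of spectra containing the truth, and any target. An oracle who knows the spectrum chooses, among quadratic estimators with lags below $L$, the one that minimises worst-case squared bias plus true variance. We construct an estimator whose mean-squared error is at most $1+C(L/n)^{1/3}$ times that minimum, provided $n/L$ exceeds an absolute constant. The constant $C$ is also absolute: there is no logarithmic factor, and no dependence on smoothness, dynamic range or the dimension of the class. With an extra error term, the bound extends to spectra close to a moving average. For bases of trigonometric polynomials of degree below $q\le L$, the estimator is exactly unbiased. With suitable $L$ it then attains the Cramér–Rao bound asymptotically whenever $qR^{1/2}=o(n)$, where $R$ is the dynamic range. Examples show that no fixed quadratic estimator obeys the oracle inequality, and that the inequality fails without stationarity or without a restriction on dependence.

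## 1 Quadratic Estimators and Their Windows

Let $\{X_t\}$, $t\in\mathbb Z$, be a real stationary Gaussian process with mean zero, auto-covariance $\gamma(\tau)$ and power spectral density $f$. We observe $X=(X_0,\dots,X_{n-1})^{\mathrm T}$, whose covariance matrix is $\Sigma_f$. Integrals and convolutions over frequency are normalised, so that
$$\int\phi=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(\omega)\,\mathrm d\omega,\qquad \|\phi\|^2=\int|\phi|^2 .$$
For a random variable $Y$, put $\|Y\|_p=(\mathrm E|Y|^p)^{1/p}$. The letter $C$ denotes absolute constants that may change from line to line.

Let $\mathcal P_L$ be the space of complex filters $a(\omega)=\sum_{s=0}^{L-1}a_s\mathrm e^{-\mathrm i\omega s}$, with output $(aX)_t=\sum_s a_sX_{t-s}$. Let $\mathcal T_L$ be the real, even trigonometric polynomials of degree below $L$, and $\mathcal T_L^+$ its non-negative, non-zero members. By the Fejér–Riesz theorem, $\mathcal T_L^+$ consists of the functions $|\theta|^2$ where $\theta\in\mathcal P_L$ is non-zero with real coefficients. These are the spectra of moving averages of order below $L$. Fejér's kernel is $\Phi_L(\omega)=L^{-1}|\sum_{s=0}^{L-1}\mathrm e^{\mathrm i\omega s}|^2$. Fix $L\le n$ and put $M=n/L$.

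**Assumption 1.** *There is a $g\in\mathcal T_L^+$ for which $\delta=n^{1/2}\|f/g-1\|\le 1/2$.*

Every moving average of order below $L$ has $\delta=0$, however deep its spectral troughs. If $\min f>0$ and $\sum_\tau|\tau\gamma(\tau)|\le A\min f$, then truncating the Fourier series gives $\delta\le2An^{1/2}/L$ for $L\ge 2A$. For a fixed ARMA model, $n^{-1/2}\delta$ can be taken exponentially small in $L$.

**Definition 1.** A *quadratic estimator* is a statistic $c+X^{\mathrm T}QX$, where $c$ is a constant and $Q$ is real and symmetric. Its *window* is $H(\omega)=\sum_{s,t}Q_{s,t}\mathrm e^{-\mathrm i\omega(s-t)}$, and its expectation is $c+\int Hf$. A vector is estimated by one such statistic per coordinate. In that case $c$ and $H$ are vectors, and variances are summed over coordinates.

**Example 1 (Classical estimators).** At any given frequency, lag-window, Welch and multitaper estimators are quadratic (Percival & Walden, 2020). The window of a lag-window estimator lies in $\mathcal T_L$ if its lag-sequence vanishes from lag $L$ onwards. So does that of Welch's estimator with segments of length $L$, for any taper and overlap.

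**Example 2 (Bias-corrected estimators).** Astfalck et al. (2024a,b) write $f=\sum_s\vartheta_sb_s$ and regress a quadratic estimator on the bases $b_s$ convolved with its window. For a non-random weight matrix, the fitted coefficients are again quadratic estimators. Their windows lie in $\mathcal T_L$ if the original windows do. The ideal weights depend on $f$, and in practice they are estimated from the data being fitted.

Let $\mathcal F$ be any set of spectral densities, expressing what is known about $f$. Let $\ell:\mathcal F\to\mathbb R^r$ be any target, such as a spectral ordinate, a vector of band powers or the coefficients in Example 2.

**Definition 2.** The *worst-case bias* and the *oracle risk* are
$$B(c,H)=\sup_{\tilde f\in\mathcal F}\Big|c+\int H\tilde f-\ell(\tilde f)\Big|,\qquad \rho(f)=\inf_{c\in\mathbb R^r,\ H\in\mathcal T_L^r}\Big\{B(c,H)^2+\frac2n\|Hf\|^2\Big\}. \tag{1}$$
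We suppose throughout that $B$ is finite for some such pair.

The oracle knows $f$ when it evaluates the variance, but it must control the bias over all of $\mathcal F$. Without that requirement it could simply report $\ell(f)$. Section 2 shows that the second term in (1) is, for $f\in\mathcal T_L^+$, essentially the least variance available with window $H$. Section 3 shows that under Assumption 1 a single estimator attains $\rho(f)$, up to a factor that tends to one as $M\to\infty$ and $\delta\to0$.

Locally best quadratic unbiased estimators are due to Rao (1971), and are standard in cosmology (Tegmark, 1997). Anderson (1973) showed that substituting a consistent pilot estimate retains asymptotic efficiency in a model of fixed dimension. Carroll & Cline (1988) treated regression weights estimated from a fixed number of replicates, again asymptotically and in fixed dimension. Balancing worst-case bias against variance by convex optimisation goes back to Donoho (1994). Juditsky & Nemirovski (2020) apply this to quadratic statistics, with the variance bounded over the whole class.

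In spectral analysis, Capon (1969) and Thomson (1982) adapt filters and weights to the data, and Dahlhaus (1990) gives rates for spectra whose peaks sharpen with $n$. The finite-sample bounds of Karnik et al. (2022) and Lamperski (2023) concern fixed estimators and involve the global maximum of $f$. We know of no earlier finite-sample comparison with (1). The difficulty is that $M$ may be constant. The spectrum then has of order $n$ free parameters, and no pilot estimate is consistent.

## 2 Variance at a Given Window

Many matrices $Q$ share one window, and hence one bias, while having different variances. We first bound all of these variances from below.

**Proposition 1.** *If $f\in\mathcal T_L^+$, a quadratic estimator with window $H$, of any degree, has variance at least $2\|Hf\|^2/(n+L)$.*

*Proof.* Diagonalise $Q$ and $\Sigma_f$ simultaneously, so that $Q=\sum_l\lambda_lh_lh_l^{\mathrm T}$ with the $h_l$ orthonormal for $\Sigma_f$. The variance is $2\sum_l\lambda_l^2$. Viewing the $h_l$ as filters, $H=\sum_l\lambda_l|h_l|^2$. If $f=|\theta|^2$, the products $h_l\theta$ are orthonormal in $\mathcal P_{n+L}$, and Bessel's inequality gives
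$$\sum_l|h_l(\omega)|^2f(\omega)\le n+L. \tag{2}$$
By Cauchy–Schwarz, $(Hf)^2\le(n+L)\sum_l\lambda_l^2|h_l|^2f$. Integrate. ∎

To attain this bound at every dynamic range, we write $H$ as a difference of two non-negative windows with little cancellation. We use an inequality of Rivlin (1960). If a polynomial $p$ of degree at most $d$ has no zeros in the open unit disc, then
$$|p(z)|\le \mathrm e^{d\eta}\,|p\{(1-\eta)z\}|\qquad(|z|=1,\ 0\le\eta\le1). \tag{3}$$
This holds because $|z-\zeta|\le(1-\eta/2)^{-1}|(1-\eta)z-\zeta|$ whenever $|\zeta|\ge1$. The next proof combines (3) with the classical splitting of zeros into interlacing sets, and with polynomial smoothing of a slowly varying weight as in Mastroianni & Totik (2000).

**Lemma 1.** *For each $H\in\mathcal T_L$ there is a $G\in\mathcal T_{3L}$, depending only on $H$, such that $G\ge|H|$ and $\|Gf\|\le C\|Hf\|$ for every $f\in\mathcal T_L^+$.*

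*Proof.* Assume $H\ne0$ and put $z=\mathrm e^{\mathrm i\omega}$. The zeros of $H$ off the unit circle occur in pairs $\zeta,1/\bar\zeta$. Those on the circle, counted with multiplicity, are even in number. Assign the latter alternately, in angular order, to two polynomials $p_1$ and $p_2$. On the circle we then have $|H|=|p_0^2p_1p_2|$, where $p_0$ has no zeros in the closed disc and $\deg p_0p_1=\deg p_0p_2<L$.

In the open disc, the argument of $(\mathrm e^{\mathrm i\beta}-z)/(\mathrm e^{\mathrm i\alpha}-z)$ is a constant plus $\pi$ times the harmonic measure of the arc $[\alpha,\beta]$. The arcs joining our paired zeros do not overlap. Hence $\psi=p_1/p_2$, multiplied by a suitable unimodular constant, has positive real part.

Let $z$ and $z'$ be points of the disc at pseudo-hyperbolic distance $t$. The Schwarz–Pick lemma gives $|\psi(z)-\psi(z')|\le t\{|\psi(z)|+|\psi(z')|\}$, so
$$\frac{|\psi(z)|}{|\psi(z')|}\le\frac4{1-t^2}=\frac{4|1-z\bar z'|^2}{(1-|z|^2)(1-|z'|^2)} .$$
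Put $z_\omega=(1-1/L)\mathrm e^{\mathrm i\omega}$ and $u(\omega)=|\psi(z_\omega)|$. It follows that $u(\omega)/u(\omega')\le4(1+L|\omega-\omega'|)^2$.

The kernel $\mathcal J=\Phi_L^2/\int\Phi_L^2$ is at most $CL(1+L|\omega|)^{-4}$ on $[-\pi,\pi]$. Therefore $u^{\pm1}*\mathcal J\le Cu^{\pm1}$. Define, on the circle,
$$G_0=\tfrac12|p_0|^2\big\{|p_1|^2\,(u^{-1}*\mathcal J)+|p_2|^2\,(u*\mathcal J)\big\},$$
which has degree below $3L$. Since $(u*\mathcal J)(u^{-1}*\mathcal J)\ge1$, we have $G_0\ge|H|$.

Write $f=|p_3|^2$, where $p_3$ has degree below $L$ and no zeros in the open disc. By (3),
$$G_0(\omega)f(\omega)\le C\,|(p_0^2p_1p_2p_3^2)(z_\omega)| .$$
By Parseval's identity, the mean square of a polynomial over a circle about the origin increases with the radius. Thus $\|G_0f\|\le C\|Hf\|$. Take $G$ to be the even part of $G_0$. ∎

Choose real minimum-phase filters $a^\pm\in\mathcal P_{3L}$ with $|a^\pm|^2=(G\pm H)/2$, and define
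$$W_T(H)=\frac1T\sum_{t=1}^T\big\{(a^+X)_t^2-(a^-X)_t^2\big\}. \tag{4}$$
Here and below, $t=1$ is the first time at which the filter output is available from the stretch of data in use. Thus (4) needs fewer than $T+3L$ observations. Its construction is Borel measurable in $H$.

**Theorem 1.** *For each $H\in\mathcal T_L$, the quadratic estimator $W_T(H)$ has window $H$. Simultaneously for all $f\in\mathcal T_L^+$,*
$$\operatorname{var}\,[W_T(H)]\le\frac2T\Big(1+\frac{CL}T\Big)\|Hf\|^2 .$$

*Proof.* The window is $|a^+|^2-|a^-|^2=H$. For signs $s,s'$, let $\gamma_{ss'}$ be the cross-covariance of $a^sX$ and $a^{s'}X$. It vanishes for $|\tau|\ge4L$, and $\sum_\tau\gamma_{ss'}(\tau)^2=\int|a^s|^2|a^{s'}|^2f^2$. Hence
$$\operatorname{var}\,[W_T(H)]=\frac2T\sum_\tau\Big(1-\frac{|\tau|}T\Big)_+\sum_{s,s'}ss'\gamma_{ss'}(\tau)^2\le\frac2T\Big(\|Hf\|^2+\frac{4L}T\|Gf\|^2\Big).$$
Apply Lemma 1. ∎

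**Remark 1.** Take $T=n-3L$ and $M\ge4$. Among quadratic estimators with window $H\in\mathcal T_L$, estimator (4) then has minimum variance up to the factor $1+C/M$, uniformly over $\mathcal T_L^+$. It is a difference of two Welch-type estimators with fully overlapping segments. For these processes, choosing a quadratic estimator with lags below $L$ therefore reduces to choosing its window.

## 3 Bias correction at the oracle variance

### 3.1 The estimator

Put
$$k=\lfloor M^{1/3}\rfloor,\qquad K=4Lk,\qquad D=5L,\qquad \omega_j=\frac{(2j-1)\pi}{4L}\quad(j=1,\dots,2L).$$
These frequencies give an exact quadrature rule:
$$\int\phi=\frac1{2L}\sum_{j=1}^{2L}\phi(\omega_j)\qquad(\phi\in\mathcal T_{4L}). \tag{5}$$
Let $m_0$ be the absolute constant of Lemma 2 below. Divide the record into $k+2$ stretches, separated by gaps of $L$ observations, and proceed as follows.

1. **Filters.** On the first stretch, let $\hat a_j$ minimise $\sum_{t=1}^{m_0D}|(aX)_t|^2$ over $a\in\mathcal P_{4L}$ with $a(\omega_j)=1$. This is Capon's filter.
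2. **Weights.** On each of the next $k$ stretches, compute $J_j=K^{-1/2}\sum_{t=1}^K(\hat a_jX)_t\,\mathrm e^{-\mathrm i\omega_jt}$. Let $w_j$ be the average of the $k$ values of $|J_j|^2$.
3. **Window.** Let $(\hat c,\hat H)$ minimise, over $\mathbb R^r\times\mathcal T_L^r$,
$$B(c,H)^2+\frac1{nL}\sum_{j=1}^{2L}w_j^2\,|H(\omega_j)|^2. \tag{6}$$
4. **Estimate.** On the rest of the record, compute $\hat\ell=\hat c+W_T(\hat H)$, coordinate by coordinate.

The first two steps and the gaps use at most $CLk^2$ observations, so $T\ge n(1-C/k)$. The $w_j$ are positive almost surely. Criterion (6) is then convex, lower semi-continuous and coercive. Its second term is strictly convex in $H$, and its first is strictly convex in $c$, so the minimiser exists and is unique.

**Theorem 2.** *There are absolute constants $M_0$ and $C$ with the following property. Let $M\ge M_0$, and let $\mathcal F$ and $\ell$ be as in Definition 2. For every Gaussian process whose spectrum $f\in\mathcal F$ satisfies Assumption 1,*
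$$\mathrm E_f|\hat\ell-\ell(f)|^2\le\big(1+CM^{-1/3}+C\delta\big)\,\rho(f).$$

Only the true spectrum has to satisfy Assumption 1. For fixed $M$ and large $L$, some of the $w_j$ will be far too small, and (6) will favour precisely those frequencies. We therefore cannot argue from uniform accuracy of the weights. Lemma 2 controls the leakage through each filter separately, and Lemma 3 controls the effect of optimising against noisy weights.

### 3.2 The lower tail of Capon's estimator

For independent snapshots, the law of Capon's estimator is known (Capon & Goodman, 1970), as are lower tails of sample covariance matrices (Mourtada, 2022). Here the snapshots overlap, and the record is only a constant multiple of the filter length.

**Lemma 2.** *There is an absolute integer $m_0$ for which the following holds for all $D\ge1$. Let $\{\epsilon_t\}$ be independent standard normal variables, and put $\Lambda(P)^2=\sum_{t=1}^{m_0D}|(P\epsilon)_t|^2$. Let $Z(\omega)$ be the least number such that $|P(\omega)|\le Z(\omega)\Lambda(P)$ for all $P\in\mathcal P_D$. Then $\sup_\omega\|Z(\omega)\|_{16}\le C$.*

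*Proof.* Define $\Lambda'$ in the same way as $\Lambda$, but summing over $D<t\le m_0D$. Fix a frequency $\nu$ and an integer $u\ge2$.

*Step 1: a single filter.* We claim that if $F\in\mathcal P_{2D}$ and $|F(\nu)|\ge2\mathrm e^{u/2}$, then
$$\operatorname{pr}\{\Lambda'(F)\le2\}\le\exp\{2-(m_0-1)u\min(u,D)/64\}. \tag{7}$$
Passing to the real or the imaginary parts of the coefficients does not increase $\Lambda'$. So we may take $F$ to have real coefficients, with $|F(\nu)|\ge\mathrm e^{u/2}$.

Write $1+|F|^2=|p|^2$, where $p$ has degree below $2D$ and no zeros in the closed disc, and put $I=\int\log|p|$. The expectation of $\exp\{-\Lambda'(F)^2/2\}$ is the inverse square root of the Toeplitz determinant of $1+|F|^2$ of order $(m_0-1)D$. This determinant is a product of one-step prediction variances. Each is at least $\mathrm e^{2I}$, by the Kolmogorov–Szegő formula. Markov's inequality therefore bounds the probability in (7) by $\exp\{2-(m_0-1)DI\}$.

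The function $\log|p|$ is harmonic and non-negative in the disc. Inequality (3) and Harnack's inequality give $u/2\le2D\eta+2I/\eta$ for $0<\eta\le1$. Taking $\eta=\min(u,D)/(8D)$ yields $I\ge u\min(u,D)/(64D)$, which proves (7).

*Step 2: filters of controlled growth.* Put $\nu_l=\nu+\pi l/D$ for $-D<l\le D$. Let $\mathcal E(\nu,u)$ be the event that some $P\in\mathcal P_D$ satisfies
$$\Lambda(P)\le1,\qquad|P(\nu)|=\mathrm e^u,\qquad|P(\nu_l)|\le\mathrm e^u(1+|l|)\ \text{ for all }l .$$
We show that $\operatorname{pr}\{\mathcal E(\nu,u)\}\le C\mathrm e^{-17u}$.

Put $v=3u$, $d=\lceil D/v\rceil$ and
$$\kappa(\omega)=\Big\{d^{-1}\sum_{s=0}^{d-1}\mathrm e^{-\mathrm i(\omega-\nu)s}\Big\}^v .$$
This filter lies in $\mathcal P_D$ and its coefficients have absolute sum one, so $\Lambda'(\kappa P)\le\Lambda(P)$. Also $\kappa(\nu)=1$ and $|\kappa(\nu_l)|\le\min(1,v/|l|)^v$.

Given $P$ as above, define $F\in\mathcal P_{2D}$ by its values at the $\nu_l$. For $|l|\le3v$, round $(\kappa P)(\nu_l)$ to the lattice $\mathrm e^{-2u}(\mathbb Z+\mathrm i\mathbb Z)$. For other $l$, take the value zero. The errors $|(F-\kappa P)(\nu_l)|$ are bounded by non-random numbers $e_l$, not depending on $P$, with
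$$\sum_le_l\le(6v+1)\mathrm e^{-2u}+\mathrm e^u\sum_{|l|>3v}(1+|l|)(v/|l|)^v\le Cu\mathrm e^{-2u}+Cu^2\mathrm e^u27^{-u}\le C\mathrm e^{-u}.$$

Let $\chi_l\in\mathcal P_{2D}$ equal one at $\nu_l$ and zero at the other nodes. Then
$$\Lambda'(F)\le1+Y,\qquad Y=\sum_le_l\Lambda'(\chi_l).$$
Since $\|\chi_l\|^2=1/(2D)$, we have $\mathrm E\Lambda'(\chi_l)^2\le m_0/2$. Equivalence of Gaussian moments gives $\|Y\|_{17}\le Cm_0^{1/2}\mathrm e^{-u}$, so $\operatorname{pr}(Y>1)\le Cm_0^{17/2}\mathrm e^{-17u}$.

There are at most $\min(19u,2D)$ rounded values, each with at most $\mathrm e^{Cu}$ possibilities. Hence $F$ lies in a non-random set of at most $\exp\{C_1u\min(u,D)\}$ filters, where $C_1$ does not depend on $m_0$. Moreover $|F(\nu)|\ge\mathrm e^u-1\ge2\mathrm e^{u/2}$. Fix $m_0$ so that $(m_0-1)/64\ge C_1+17$. A union bound with (7) now proves the claim.

*Step 3: all filters.* Suppose that $|P(\omega)|>x\Lambda(P)$ for some $P\in\mathcal P_D$, where $x\ge\mathrm e^2$. Let $l_*$ maximise $|P(\omega+\pi l/D)|/(1+|l|)$ over $-D<l\le D$. Put $\nu=\omega+\pi l_*/D$ and $u=\lfloor\log\{x(1+|l_*|)\}\rfloor$, and rescale $P$ so that $|P(\nu)|=\mathrm e^u$.

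Then $\Lambda(P)\le1$. The growth condition also holds, because $1+|l_*|+|l|\le(1+|l_*|)(1+|l|)$. So $\mathcal E(\nu,u)$ occurs. Summing over the possible $l_*$,
$$\operatorname{pr}\{Z(\omega)>x\}\le C\sum_l\{x(1+|l|)\}^{-17}\le Cx^{-17}. \qquad∎$$

In particular $\Lambda$ is almost surely a norm on $\mathcal P_D$, so the filters $\hat a_j$ are well defined.

### 3.3 Optimising against estimated weights

**Lemma 3.** *Let $\Psi$ be convex with values in $[0,\infty]$, and let $y_1,y_2,\dots$ be finitely many linear maps into $\mathbb R^r$. Suppose that, for all positive weights, $\Psi(x)+\sum_jw_j^2|y_j(x)|^2$ has a unique minimiser $\hat x$ and a finite minimum $U$. Let the $w_j$ be independent and positive. Let $g_j\ge0$ and $A\ge1$ be constants such that, whenever $g_j>0$,*
$$g_j^{2p}\,\mathrm Ew_j^{-2p-2}\le A^p\,\mathrm Ew_j^{-2}<\infty\qquad(p=1,2). \tag{8}$$
*Then $V=\sum_jg_j^2|y_j(\hat x)|^2$ satisfies*
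$$\mathrm E\{\Psi(\hat x)+V\}\le A\,\mathrm EU,\qquad\|\Psi(\hat x)+V\|_2\le2A\|U\|_2 .$$

*Proof.* Fix all weights but the $j$th. Let $x$ and $x'$ be the minimisers at $w_j^2=v$ and $w_j^2=v'>v$, and put $y=y_j(x)$ and $y'=y_j(x')$. Let $\Psi_j$ be the criterion without its $j$th term. Optimality of $x$ and convexity give
$$\Psi_j(x')-\Psi_j(x)+2v\,y^{\mathrm T}(y'-y)\ge0 .$$
Adding the corresponding inequality for $x'$ and using Cauchy–Schwarz, we obtain
$$(v|y|-v'|y'|)(|y|-|y'|)\le0 .$$
If $v|y|>v'|y'|$, both factors would be positive. Hence $w_j^2|y_j(\hat x)|$ is non-decreasing in $w_j$. So is $U$.

Put $\mu_j=w_j^2|y_j(\hat x)|^2$, and suppose $g_j>0$. As a function of $w_j$, the quantity $w_j^2\mu_jU^{p-1}$ is non-decreasing, while $w_j^{-2p}$ is decreasing. Apply Chebyshev's association inequality under the law of $w_j$ tilted by $w_j^{-2}$, use (8), and integrate over the other weights. This gives
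$$\mathrm E\{(g_j/w_j)^{2p}\mu_jU^{p-1}\}\le A^p\,\mathrm E(\mu_jU^{p-1})\qquad(p=1,2),$$
which also holds trivially if $g_j=0$.

Now $V=\sum_j(g_j/w_j)^2\mu_j$ and $U=\Psi(\hat x)+\sum_j\mu_j$, so the case $p=1$ gives the first assertion. By Cauchy–Schwarz, $V^2\le U\sum_j(g_j/w_j)^4\mu_j$, so the case $p=2$ gives $\|V\|_2\le A\|U\|_2$. The second assertion follows because $\Psi(\hat x)\le U$. ∎

### 3.4 Proof of Theorem 2

Let $g=|\theta|^2$ be as in Assumption 1, and put $g_j=g(\omega_j)$. Take $M_0$ so large that $k\ge7$ and $T\ge n/2$. Until Step 4, the data have spectrum $g$, while the target remains $\ell(f)$. Thus $X_t=(\theta\epsilon)_t$ for Gaussian white noise $\epsilon$, and different stretches depend on disjoint sets of innovations.

Let $U$ be the minimum of (6). Fix a pair $(c,H)\in\mathbb R^r\times\mathcal T_L^r$ with finite worst-case bias, and put
$$\varrho=B(c,H)^2+\frac2n\|Hg\|^2 .$$

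*Step 1: the weights are not too large.* Let $\sigma_j^2$ be the expectation of $|J_j|^2$ given the first stretch. The trigonometric polynomial $\phi_j=|\hat a_j\theta|^2$ has degree below $D\le K$, and $\phi_j(\omega_j)=g_j$. Comparing Fourier coefficients shows that
$$\phi_j*\Phi_K=(1-D/K)\,\phi_j+(D/K)\,\phi_j*\Phi_D .$$
Therefore
$$\sigma_j^2=(\phi_j*\Phi_K)(\omega_j)\le g_j+(D/K)(\phi_j*\Phi_D)(\omega_j).$$
For any fixed $a\in\mathcal P_{4L}$ with $a(\omega_j)=1$, the definition of $\hat a_j$ gives
$$\phi_j(\omega)\le Z(\omega)^2\Lambda(\hat a_j\theta)^2\le Z(\omega)^2\Lambda(a\theta)^2 .$$
Equivalence of Gaussian moments gives $\|\Lambda(a\theta)^2\|_8\le CL\int|a|^2g$. By Lemma 2 and the inequalities of Hölder and Minkowski,
$$\|\sigma_j^2\|_4\le g_j+\frac{CL}k\int|a|^2g. \tag{9}$$

Consider one coordinate of $H$, still written $H$. Write its majorant from Lemma 1 as $G=|\psi|^2$ with $\psi\in\mathcal P_{3L}$. If $G(\omega_j)>0$, use in (9) the filter
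$$a(\omega)=\frac{\psi(\omega)}{\psi(\omega_j)}\,\frac1L\sum_{s=0}^{L-1}\mathrm e^{-\mathrm i(\omega-\omega_j)s}.$$
It satisfies $L\int|a|^2g=\{(Gg)*\Phi_L\}(\omega_j)/G(\omega_j)$. Since $|H|\le G$,
$$|H(\omega_j)|\,\|\sigma_j^2\|_4\le|H(\omega_j)|\,g_j+\frac Ck\{(Gg)*\Phi_L\}(\omega_j),$$
and this is trivially true if $G(\omega_j)=0$. The triangle inequality, (5) and Lemma 1 give
$$\Big\{\frac1{2L}\sum_jH(\omega_j)^2\|\sigma_j^2\|_4^2\Big\}^{1/2}\le\|Hg\|+\frac Ck\|Gg\|\le\Big(1+\frac Ck\Big)\|Hg\| .$$

Given the first stretch, $w_j$ is an average of $k$ independent squared moduli of centred Gaussian variables. Hence $\mathrm Ew_j^2\le(1+2/k)\|\sigma_j^2\|_4^2$ and $\|w_j\|_4\le C\|\sigma_j^2\|_4$. Evaluating (6) at $(c,H)$ and summing over coordinates, we obtain
$$\mathrm EU\le(1+C/k)\varrho,\qquad\|U\|_2\le C\varrho. \tag{10}$$

*Step 2: the weights are conditionally independent.* On one of the $k$ middle stretches, the $J_j$ depend on fewer than $K+5L$ consecutive innovations. Pad these with fresh independent standard normal variables to a block of length $K'=K+8L$.

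The $4L$ sequences $\mathrm e^{\pm\mathrm i\omega_jt}$ are orthogonal on every block whose length is a multiple of $4L$. Consequently the variables
$$\xi_j=K'^{-1/2}\sum_t\epsilon_t\mathrm e^{-\mathrm i\omega_jt},$$
with the sum over the padded block, are independent standard complex normal. They are also independent of the residual $\epsilon'$ left after projecting the block off these sequences.

Filtering multiplies each complex exponential by a constant. Since $K$ is a multiple of $4L$ and $\hat a_j(\omega_j)=1$, orthogonality on $1\le t\le K$ gives
$$J_j=(K/K')^{1/2}\theta(\omega_j)\,\xi_j+J_j',$$
where $J_j'$ depends only on $\hat a_j$ and $\epsilon'$.

Condition on the first stretch and on all $k$ residuals. The $w_j$ are then independent. If $g_j>0$, the variable $(k+2)w_j/g_j$ is half a non-central chi-squared variable on $2k$ degrees of freedom. Its law is a mixture of gamma laws with unit scale and shape at least $k$. A gamma variable $Y$ with unit scale and shape $\alpha\ge k$ has
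$$\mathrm EY^{-2p-2}=\frac{\mathrm EY^{-2}}{(\alpha-3)\cdots(\alpha-2p-2)}\le(k-6)^{-2p}\,\mathrm EY^{-2}\qquad(p=1,2).$$
This inequality is preserved by mixing. So (8) holds conditionally, with $A=\{(k+2)/(k-6)\}^2$.

Apply Lemma 3 with $\Psi=B^2$ and $y_j=(nL)^{-1/2}H(\omega_j)$. By (5), $V=2\|\hat Hg\|^2/n$. Put $\hat B=B(\hat c,\hat H)$. Removing the conditioning and using (10),
$$\mathrm E(\hat B^2+V)\le(1+C/k)\varrho,\qquad\|\hat B^2+V\|_2\le C\varrho. \tag{11}$$

*Step 3: the last stretch.* Given the earlier stretches, $\hat\ell$ has mean $\hat c+\int\hat Hg$. Because $f\in\mathcal F$, this mean differs from $\ell(f)$ by at most
$$\hat B+\|\hat Hg\|\,\|f/g-1\|\le\hat B+\delta V^{1/2}.$$
By Theorem 1, the conditional variance is at most $(1+C/k)V$. The fourth central moment is at most $CV^2$, by equivalence of moments for Gaussian quadratic forms. With (11), this gives
$$\mathrm E_g|\hat\ell-\ell(f)|^2\le(1+C/k+C\delta)\varrho,\qquad\{\mathrm E_g|\hat\ell-\ell(f)|^4\}^{1/2}\le C\varrho. \tag{12}$$

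*Step 4: from $g$ to $f$.* Let $\lambda_l$ be the eigenvalues of $\Sigma_g^{-1}\Sigma_f-I$, with eigenvectors $h_l$ orthonormal for $\Sigma_g$. Then $\lambda_l=\int(f/g-1)|h_l|^2g$. By Cauchy–Schwarz and (2),
$$\sum_l\lambda_l^2\le(n+L)\|f/g-1\|^2\le2\delta^2\le\tfrac12 .$$
Under $g$, the likelihood ratio of $f$ to $g$ therefore has variance
$$\prod_l(1-\lambda_l^2)^{-1/2}-1\le2\delta^2 .$$
Cauchy–Schwarz and (12) give $\mathrm E_f|\hat\ell-\ell(f)|^2\le(1+C/k+C\delta)\varrho$.

Finally, $Hg$ has degree below $2L$, so $\sup|Hg|\le(4L)^{1/2}\|Hg\|$. It follows that
$$\|Hg\|\le\|Hf\|+2\delta M^{-1/2}\|Hg\| .$$
Thus $\varrho\le(1+C\delta)\{B(c,H)^2+2\|Hf\|^2/n\}$. Taking the infimum over $(c,H)$ completes the proof. ∎

### 3.5 Comparison with other estimators

Theorem 2 and Proposition 1 together compare $\hat\ell$ with the exact finite-sample performance of quadratic estimators that use the whole record.

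**Corollary 1.** *Let $M\ge M_0$ and $f\in\mathcal F\cap\mathcal T_L^+$. Let $\tilde\ell$ be a quadratic estimator with constant $c$ and window $H$, possibly chosen with knowledge of $f$. Then*
$$\mathrm E_f|\hat\ell-\ell(f)|^2\le(1+CM^{-1/3})\{B(c,H)^2+\operatorname{var}_f[\tilde\ell\,]\}$$
*in either of the following cases:*

*(a) $H\in\mathcal T_L^r$;*

*(b) $H$ is unrestricted, $\mathcal F\subset\mathcal T_q^+$, and $R=\max f/\min f$ satisfies $2qR^{1/2}\log M\le L$.*

*Proof.* Case (a) is immediate. For (b), put $d=\lceil\tfrac12R^{1/2}\log M\rceil$. The rescaled Chebyshev polynomial of degree $d$ supplies a polynomial $p$ of degree $d-1$ such that
$$|1-xp(x)|\le2\Big(\frac{R^{1/2}-1}{R^{1/2}+1}\Big)^d\le\frac2M\qquad(\min f\le x\le\max f).$$
Put $u=p(f)^2$, so that $uf^2$ lies between $(1-2/M)^2$ and $(1+2/M)^2$.

For each coordinate, let $\phi$ be the orthogonal projection of $H/u$ onto $\mathcal T_q$ in $L^2(u)$, and put $H'=u\phi$. Its degree is at most $(2d-1)(q-1)<L$. Since $H-H'$ is orthogonal to $\mathcal T_q$, we have $B(c,H')=B(c,H)$. Since $\int u\phi^2\le\int H^2/u$, we have $\|H'f\|^2\le(1+C/M)\|Hf\|^2$. Use $H'$ in (1), and apply Proposition 1 to $H$. ∎

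Case (a) includes every bias-corrected lag-window or Welch estimator of Example 2 with lags below $L$, even when its weights are computed from the true spectrum. Case (b) also includes multitapers. In a basis model we can go further and compare with all unbiased estimators.

**Corollary 2.** *Let $M\ge M_0$ and $q\le L$. Let $b_1,\dots,b_S\in\mathcal T_q$ be linearly independent, let $\mathcal F$ consist of the everywhere positive spectra $\sum_s\vartheta_sb_s$, and let $\ell(f)=\lambda^{\mathrm T}\vartheta$. Then $\mathrm E_f\hat\ell=\ell(f)$ for every $f\in\mathcal F$. If also $2qR^{1/2}\log M\le L$, then*
$$\operatorname{var}_f[\hat\ell\,]\le(1+CM^{-1/3})\,\lambda^{\mathrm T}\mathcal I_n(\vartheta)^{-1}\lambda,$$
*where $\mathcal I_n$ is the exact Fisher information in the $n$ observations.*

*Proof.* Linear independence provides an $H\in\mathcal T_L$ with $\int Hb_s=\lambda_s$ for all $s$. As $\mathcal F$ is an open cone in the span of the bases, $B(c,H)$ is finite only for such windows, and it then equals $|c|$. Hence $\hat c=0$ and $\int\hat Hf=\ell(f)$. The last stretch is independent of $\hat H$, and $\hat\ell$ is integrable by Theorem 2, so $\hat\ell$ is unbiased.

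The information matrix has entries $\tfrac12\operatorname{tr}(\Sigma_f^{-1}\Sigma_{b_s}\Sigma_f^{-1}\Sigma_{b_{s'}})$. Put $y=\mathcal I_n^{-1}\lambda$. The quadratic estimator with
$$Q=\tfrac12\Sigma_f^{-1}\Big(\sum_sy_s\Sigma_{b_s}\Big)\Sigma_f^{-1}$$
is unbiased on $\mathcal F$ and has variance $\lambda^{\mathrm T}\mathcal I_n^{-1}\lambda$ at $f$. Apply Corollary 1(b). ∎

If $qR^{1/2}=o(n)$, the choice $L=\lceil(nqR^{1/2})^{1/2}\rceil$ eventually meets these conditions and gives $M\to\infty$. Here $R$ may be replaced by an upper bound. The bias is then removed exactly, at asymptotically no cost in variance. For bounded $R$, the number of bases may be any $S\le q=o(n)$.

**Remark 2.** In a basis model, (6) is a least squares problem with linear constraints. In general it is a convex problem whose cost depends on the description of $\mathcal F$. The remaining steps need one matrix inversion of order $4L$, polynomial factorisation and filtering. The constants produced by the proofs are large, and the exponent $1/3$ is not claimed to be optimal, so Section 3.1 is not a tuned prescription for short records. The results do not cover non-Gaussian processes, or weights computed from the same data as the final estimate.

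## 4 Limits of adaptation

Three examples show that the window must depend on the data, that stationarity matters, and that Assumption 1 cannot simply be dropped.

**Example 3 (An echo in an unknown background).** Let $L=3d$, and let $\mathcal F$ consist of the spectra
$$f(\omega)=2+2\beta\cos(2d\omega)+s(\omega),\qquad|\beta|\le\tfrac12,\quad s\in\mathcal T_d,\quad s\ge0,\quad\int s\le1 .$$
The target is $\beta=\gamma(2d)$. The vectors $Y_1=(X_0,\dots,X_{d-1})^{\mathrm T}$ and $Y_2=(X_{2d},\dots,X_{3d-1})^{\mathrm T}$ have cross-covariance $\beta I$. Their common covariance $\Gamma$ satisfies
$$\Gamma\succeq2I,\qquad\operatorname{tr}\Gamma\le3d. \tag{13}$$
For symmetric $A$ with unit trace, $Y_1^{\mathrm T}AY_2$ is unbiased on $\mathcal F$. Its variance is $\operatorname{tr}(A\Gamma A\Gamma)+\beta^2\operatorname{tr}(A^2)$. Since $\operatorname{tr}\Gamma^{-1}\ge d/3$, the oracle choice $A=\Gamma^{-1}/\operatorname{tr}\Gamma^{-1}$ has variance at most $18/d$.

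Proposition 1, applied to a record of length $3d$, shows that this estimator's window has $\|Hf\|^2\le54$. Hence $\rho(f)\le108/n$. For $M\ge M_0$, Theorem 2 gives mean-squared error at most $C/n$ throughout $\mathcal F$.

In contrast, every fixed quadratic estimator has maximum mean-squared error at least $d/(24n)$. To see this, let $H$ be its window and put $\eta=\int2\cos(2d\omega)H$. If $|\eta|<1/2$, its absolute bias exceeds $1/4$ at one of $\beta=\pm1/2$. Otherwise $\|H\|^2\ge1/8$. In that case take
$$s_\nu(\omega)=\tfrac12\{\Phi_d(\omega-\nu)+\Phi_d(\omega+\nu)\}.$$
Because $\int\Phi_d^2\ge2d/3$, the average of $\|Hs_\nu\|^2$ over $\nu$ is at least $d\|H\|^2/3$. Proposition 1 then gives variance at least $d/(24n)$ for some $\nu$.

With $M$ fixed and $d\to\infty$, the estimator $\hat\ell$ is thus uniformly $n^{1/2}$-consistent, while no quadratic estimator is uniformly consistent.

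**Example 4 (The same problem without stationarity).** Let $\Gamma$ now be any matrix satisfying (13). The oracle still has variance at most $18/d$ from one copy of $(Y_1,Y_2)$. However, for any fixed number $m$ of independent copies, no estimator of $\beta$ is uniformly consistent as $d\to\infty$.

Put $p=2m$ and $\Gamma=2I+(d/p)\Pi$, where $\Pi$ is a uniformly random projection of rank $p$. Arrange the observed vectors in a $d\times p$ matrix $Y$. After averaging over $\Pi$, the law of $Y$ is invariant under orthogonal transformations from the left, so $Y^{\mathrm T}Y$ is sufficient for $\beta$.

Let $\Omega_\beta$ be block diagonal with $m$ blocks $\left(\begin{smallmatrix}2&\beta\\ \beta&2\end{smallmatrix}\right)$. Then $Y^{\mathrm T}Y/d$ is the sum of two independent Wishart matrices. One has $d-p$ degrees of freedom and scale $\Omega_\beta/d$, and tends in probability to $\Omega_\beta$. The other has $p$ degrees of freedom and scale $\Omega_\beta/d+I/p$. It tends in total variation to a Wishart matrix $W$ that has a density not depending on $\beta$.

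The sum therefore tends in total variation to $\Omega_\beta+W$. For a small $\beta>0$ depending only on $m$, this law overlaps the one for $\beta=0$, which rules out consistency.

**Example 5 (Unresolved peaks).** Let $L\ge2$. Let $f_1$ and $f_2$ be unit white noise plus a rectangular peak of total power $A$, centred at $0$ and at $\pi$ respectively. Take $\mathcal F=\{f_1,f_2\}$, $\ell(f_1)=A$ and $\ell(f_2)=0$, and let the widths of the peaks tend to zero.

With suitable constants $c$, the windows $-\sin^2(\omega/2)$ and $\cos^2(\omega/2)$ show that $\rho(f_1)$ and $\rho(f_2)$, respectively, are at most $2/n$ in the limit. Both limiting covariance matrices dominate $I$ and have determinant $1+nA$. Both densities of $X$ are therefore at least $(1+nA)^{-1/2}$ times the white-noise density.

In the limit, every estimator thus has maximum mean-squared error at least $A^2(1+nA)^{-1/2}/4$, which is unbounded in $A$. Without some restriction on dependence, Theorem 2 holds with no finite constant.
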